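# On the number of quadratic subproblems that randomized methods need for convex feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a nonnegative point in a compact convex set $X\subset\mathbb R^m$ that is accessible only through the exact minimization of strictly convex quadratics over $X$. The Hessians of these quadratics are arbitrary, and they may be chosen adaptively and at random. We assume that the sum of squared violations satisfies the non-degeneracy condition of Bueno and Martínez with constant $\kappa\le 1/2$. Let $N=\min\{1/\kappa,\sqrt m\}\ge2$. We prove that every randomized method needs, in the worst case, $\Omega(N/\log^5N)$ subproblems to reduce this sum from $1/2$ to $1/N$ with probability $1/2$. Therefore, up to logarithmic factors in $m$, $1/\kappa$ and the accuracy, no choice of quadratic models improves on the better of accelerated projected gradients and short-step path following. If $P$ subproblems are solved in each round, a similar bound holds for the number of rounds, with $m/P$ in place of $m$. The hard sets are convex but not affine.

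**Key words:** Complexity, Feasibility problem, Lower bounds, Randomized methods, Quadratic models.

## 1 Introduction

In many feasibility problems the constraints fall into two groups. Quadratic functions can be minimized over the set $X$ defined by the first group, while the second group must be enforced iteratively. Bueno and Martínez [4] call these constraints *affordable* and *hard*, respectively. Projected gradient, Gauss-Newton, quasi-Newton, reweighted least-squares and interior-point methods all proceed by minimizing a sequence of quadratic models over $X$. They differ in the way in which the models are chosen.

In [4] the Hessians of the models are arbitrary bounded matrices. If the sum of squared violations has a Lipschitz gradient and satisfies a non-degeneracy condition with constant $\kappa$, the method of [4] needs $O(\kappa^{-2}|\log\varepsilon|)$ iterations. Quasi-Newton matrices are suggested there, but the bound does not profit from them. It is natural to ask how much the best possible choice of models can gain. If the hard constraints are linear equations, a single least-squares subproblem essentially suffices. The first nontrivial case is that of $m$ linear inequalities.

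For convex $X$, two answers are available. Acceleration with the Euclidean metric gives $O(\kappa^{-1}|\log\varepsilon|)$ subproblems [2, 12]. Path following gives $O(\sqrt m)$ subproblems, up to a logarithm [14, 16]. Other uses of variable metrics give bounds with the exponent $1/3$ for low accuracies [5, 7, 8]. For affine $X$ of small dimension, the methods of [10, 11] are faster and use random subproblems to estimate good weights. So, a convincing lower bound must allow randomization.

The lower bounds in [1, 15, 18] concern particular families of interior-point methods. Those in [3, 6, 13, 17] hold for randomized methods, but the oracles are gradients, matrix-vector products or Euclidean proximal maps. Weak proximal oracles are studied in [9]. A quadratic subproblem is much more informative than these oracles, since its Hessian may be arbitrarily ill-conditioned and may couple all the variables.

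In this paper we show that the two classical bounds are jointly optimal up to logarithmic factors, for randomized methods with arbitrary positive definite Hessians and for general compact convex $X$ (Theorem 2.1). We also show that, when $m\ge P/\kappa^2$, solving $P$ subproblems in parallel saves no more than logarithmic factors.

Our instances contain a chain supported on randomly chosen coordinates. Hiding a chain at random is a standard device [17]. The linearly growing offsets come from Nemirovski [13], and the first term of our function (4) plays the role of the wall function of Bubeck et al. [3]. The main new difficulty is that a subproblem is a global operation, so there is no immediate reason why its solution should depend on only a few new links of the chain. We prove that it does, whatever the Hessian, by means of an energy decay estimate (Lemma 2.4).

**Notation**

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\log$ is the natural logarithm.

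$v_+$ is the positive part of $v$, $e_i$ is the $i$-th canonical vector, and $\mathbf 1$ is the vector of ones. Products and quotients of vectors are taken componentwise.

$N_X(x)$ is the normal cone of $X$ at $x$.

Constants in $O(\cdot)$ are absolute.

## 2 Main results

We wish to find $x\in X\subset\mathbb R^m$ such that $x\ge0$. We define
$$\Phi(x)=\tfrac12\|(-x)_+\|^2 .$$
Its gradient is Lipschitz-continuous with constant 1.

**Assumption A1** *The set $X$ is compact and convex, and a point $x^0\in X$ with $\Phi(x^0)\le1/2$ is given.*

**Assumption A2** *For a given $\kappa\in(0,1/2]$, we have that $\operatorname{dist}(0,\nabla\Phi(x)+N_X(x))\ge\kappa\sqrt{\Phi(x)}$ for all $x\in X$.*

Assumption A2 is Assumption A3 of [4], written with normal cones. It implies that the problem has a solution.

A *subproblem* consists of computing the minimizer over $X$ of
$$q(x)=\tfrac12(x-\hat x)^TB(x-\hat x),\tag{1}$$
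where $\hat x\in\mathbb R^m$ and $B$ is symmetric and positive definite.

A *method* knows $m,\kappa,\varepsilon$ and $x^0$. In each *round* it chooses at most $P$ subproblems and receives their exact solutions. Its choices may depend in any way on previous answers and on random numbers. It has no other access to $X$. It *succeeds* if it returns $x\in X$ with $\Phi(x)\le\varepsilon$.

We begin with the upper bounds. They are essentially known [2, 12, 14, 16], and we include a proof in the present setting.

**Proposition 2.1** *Suppose that A1 and A2 hold, and let $\varepsilon\in(0,1/2]$. A deterministic method succeeds after*
$$O\left(\min\left\{\kappa^{-1}\log\frac1\varepsilon,\ \sqrt m\,\log\frac m{\kappa\varepsilon}\right\}\right)$$
*subproblems.*

*Proof* Let $S$ be the solution set. We claim that $\operatorname{dist}(x,S)\le2\sqrt{\Phi(x)}/\kappa$ for all $x\in X$. Otherwise, take $\gamma<\kappa/2$ with $\gamma\operatorname{dist}(x,S)>\sqrt{\Phi(x)}$. A minimizer of $\sqrt\Phi+\gamma\|\cdot-x\|$ over $X$ is not in $S$, and its optimality condition contradicts A2.

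By [2], $k$ accelerated projected gradient steps from $x\in X$ give a point with $\Phi\le2\operatorname{dist}(x,S)^2/(k+1)^2$. Hence $\lceil4/\kappa\rceil$ steps halve $\Phi$. Restarting gives the first bound.

For the second bound, note that a solution lies in the box with lower corner $(x^0-\frac2\kappa\mathbf 1)_+$ and side $4/\kappa$. Change variables so that this box becomes $[-1,1]^m$. It suffices to find $x\in X$ with $\|x\|_\infty\le1+\theta$, where $\theta=\kappa\sqrt{\varepsilon/(2m)}$. Let
$$Y=\{(\sigma\mathbf 1-x,\sigma\mathbf 1+x):x\in X,\ \sigma\in\mathbb R\}.$$
We maintain $s\in Y$ with $s>0$, a number $t>0$ and a vector $w$ such that
$$(t\mathbf 1-w)^T(s'-s)\ge0\ \text{ for all }s'\in Y,\qquad\|ws-\mathbf 1\|\le1/4.\tag{2}$$
To start, take the minimum-norm point $x$ of $X$, $\sigma=3\sqrt m$, $t=1/\sigma$ and $w=(\sigma\mathbf 1+x,\sigma\mathbf 1-x)/\sigma^2$.

At each step, multiply $t$ and $w$ by $1+1/(8\sqrt m)$, so that $\|ws-\mathbf 1\|\le1/2$. Let $s^+$ minimize $(t\mathbf 1-\mathbf 1/s)^Ts'+\frac12\|(s'-s)/s\|^2$ over $s'\in Y$. After eliminating $\sigma$, this is one subproblem. Put $h=(s^+-s)/s$ and $w^+=(\mathbf 1-h)/s$.

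The pair $(s^+,w^+)$ satisfies the first condition in (2). Adding the conditions for the two pairs gives $(\mathbf 1-h-ws)^Th\ge0$, so $\|h\|\le1/2$. Since $w^+s^+=\mathbf 1-hh$, (2) is preserved.

Finally, take in (2) a point $s'\ge0$ of $Y$ with $\sigma'=1$. We get $2mt(\sigma-1)\le w^Ts\le5m/2$. Thus $\|x\|_\infty<\sigma\le1+\theta$ once $t\ge2/\theta$. □

### 2.1 The instances

From now on, until Theorem 2.1, $m$ is larger than a suitable absolute constant and $\ell=\lceil\log m\rceil$. We fix an even integer $K\ge2$ such that
$$PK^2\le m/\ell^6,\qquad\text{and we put}\qquad\delta=1/(8K).\tag{3}$$
In particular, $\delta\ge m^{-1/2}$.

An instance is determined by distinct indices $i_1,\dots,i_K\in\{1,\dots,m\}$, which we call *keys*. Put $u_n=e_{i_n}$, $u_0=u_{K+1}=0$, and
$$h_n=u_{n-1}+u_n-u_{n+1},\qquad n=1,\dots,K.$$
The vectors $h_n$ and $h_{n'}$ are orthogonal whenever $n-n'$ is odd. For $z\in\mathbb R^K$ define
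$$\xi(z)=\sum_{n\text{ even}}z_nh_n,\qquad\eta(z)=\sum_{n\text{ odd}}z_nh_n .$$
Thus $\xi(z)^T\eta(z')=0$ for all $z,z'$. With the convention $z_0=z_{K+1}=0$, the components along $u_n$ are
$$\bigl(u_n^T\xi(z),\,u_n^T\eta(z)\bigr)=\begin{cases}(z_n,\ z_{n+1}-z_{n-1})&\text{if $n$ is even},\\ (z_{n+1}-z_{n-1},\ z_n)&\text{if $n$ is odd}.\end{cases}$$

For $0\le k\le K$, let $Z_k$ be the set of $z\in[0,1]^K$ such that $z_n\ge z_{n+2}$ for $n\le K-2$ and $z_n=0$ for $n>k$. On $Z_K$, the components of $\xi$ and $\eta$ lie in $[-1,1]$, and their norms are at most $\sqrt K$. Define
$$f_k(x)=\min_{z\in Z_k}\Big\{\tfrac12\|x+u_1-\xi(z)\|^2+\delta\sum_{n\text{ even}}z_n\Big\}+\max_{z\in Z_k}\Big\{\eta(z)^T(x+u_1)-\delta\sum_{n\text{ odd}}z_n\Big\}.\tag{4}$$
Both terms are convex and nonnegative, and $f_k$ involves only the first $k+1$ keys. Our instance is
$$f=f_K,\qquad X=\{x:f(x)\le1/8\},\qquad x^0=-u_1 .$$
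The first term of (4) has a Lipschitz gradient, and the second is a maximum of finitely many affine functions. So $X$ is described by finitely many smooth convex inequalities, as required in [4].

**Lemma 2.1** *The instance satisfies A1, Slater's condition, and A2 with $\kappa=1/(64K)$. If $x\in X$ and the minimum in the definition of $f(x)$ is attained at a point with $z_K=0$, then $\Phi(x)>1/(32K)$.*

*Proof* Clearly $f(x^0)=0$ and $\Phi(x^0)=1/2$. Let $x^*=-u_1+\xi(\mathbf 1)=\sum_{n\text{ even}}u_n\ge0$. Then
$$f(x^*+v)\le\tfrac12\|v\|^2+\tfrac1{16}+\sqrt K\|v\|.$$
Hence $f(x^*)<1/8$, and $X$ contains the ball with center $x^*$ and radius $\rho=1/(32\sqrt K)$. Every $x\in X$ is within distance $1/2$ of a point $-u_1+\xi(z)$ with $z\in Z_K$. So $\|x-x^*\|\le\sqrt K+1/2$.

Let $x\in X$, $v=(-x)_+\ne0$ and $w=x^*+\rho v/\|v\|\in X$. For every $p\in N_X(x)$,
$$(\nabla\Phi(x)+p)^T(x-w)\ge-v^T(x-w)\ge\rho\|v\|.$$
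Since $\|x-w\|\le2\sqrt K$, A2 follows.

For the last statement, let $b=u_K^Tx$. Since $z_K=0$, the first term of (4) is at least $b^2/2$. In the second term take $z=\mathbf 1$, for which $\eta(\mathbf 1)=\sum_{n\text{ odd}}u_n-u_K$. We obtain
$$\tfrac18\ge\tfrac12b^2+1-b-\sqrt K\|(-x)_+\|-\tfrac1{16}\ge\tfrac7{16}-\sqrt K\|(-x)_+\|.$$
Therefore $\Phi(x)\ge25/(512K)>1/(32K)$. □

### 2.2 Truncated subproblems

Fix a quadratic (1) and a multiplier $\nu\ge0$. Define
$$M=B(B+\nu I)^{-1},\qquad\bar M=I-M,\qquad a=M(\hat x+u_1).$$
The matrices $M$ and $\bar M$ are symmetric and positive semidefinite. Define also
$$r(z)=a-M\xi(z)-\bar M\eta(z),\qquad E(z)=\xi(z)^TM\xi(z)+\eta(z)^T\bar M\eta(z).$$
For $d=z'-z$ we have that
$$\|r(z')-r(z)\|^2\le E(d)=(\xi(d)+\eta(d))^T(r(z)-r(z')).\tag{5}$$
The inequality is the convexity of the square, applied in an eigenbasis of $M$. The equality follows from $\xi(d)^T\eta(d)=0$.

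Let $c(r)\in\mathbb R^K$ have components $h_n^Tr-\delta$. We say that $z\in Z_k$ is a *$k$-solution* for the pair $(M,a)$ if it maximizes the linear function $z'\mapsto c(r(z))^Tz'$ over $Z_k$. This is a variational inequality on a compact convex set, so a $k$-solution exists. We select one, $z^k$, by a fixed rule that uses only $M$, $a$ and the first $k+1$ keys. We write $r^k=r(z^k)$.

**Lemma 2.2** *Let $z$ be a $k$-solution and $r=r(z)$.*

*(a) The point $x=-u_1+\xi(z)+r$ is the minimizer of $q+\nu f_k$. Both extrema in $f_k(x)$ are attained at $z$, and $f_k(x)\ge\frac12\|r\|^2$.*

*(b) If $k'\ge k$ and $z'$ is a $k'$-solution, then*
$$E(z'-z)\le\sum_{n>k}z'_n(h_n^Tr-\delta).\tag{6}$$

*Proof* The even and odd components of the elements of $Z_k$ vary independently. The even part of the definition of a $k$-solution is the optimality condition for the minimum in (4). Since $\eta(\cdot)^T(x+u_1)=\eta(\cdot)^Tr$, the odd part is the optimality condition for the maximum. So $r+\eta(z)\in\partial f_k(x)$. The definition of $r(z)$ is equivalent to $B(x-\hat x)+\nu(r+\eta(z))=0$. This proves (a).

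Since $z\in Z_{k'}$, we have $c(r(z'))^T(z'-z)\ge0$. By (5), $E(z'-z)\le c(r)^T(z'-z)$. Let $\tilde z\in Z_k$ be obtained from $z'$ by setting to zero the components with $n>k$. Then $c(r)^T(\tilde z-z)\le0$, and (6) follows. □

We say that a level $k\ge1$ is *certified* for $(M,a)$ if
$$\sum_{n=k}^j|u_n^Tr^k|\le\frac\delta{20}(j-k+1),\qquad j=k,\dots,K.\tag{7}$$

**Lemma 2.3** *Let $(M,a)$ and $(M',a')$ be pairs with $\|M-M'\|+\|a-a'\|\le m^{-6}$.*

*(a) If $z$ and $z'$ are $K$-solutions for these pairs, with residual vectors $r$ and $r'$, then $\|r-r'\|\le2m^{-2}$.*

*(b) If $k$ is certified for $(M,a)$, then $z^k$ is a $K$-solution for $(M,a)$, and every $K$-solution for $(M',a')$ belongs to $Z_k$.*

*Proof* Let $r(\cdot)$ and $E(\cdot)$ refer to $(M,a)$, and put $d=z'-z$. We have $r(z')=r'+e$ with $\|e\|\le2\sqrt K\,m^{-6}$. Adding the two variational inequalities gives $(\xi(d)+\eta(d))^T(r'-r)\ge0$. By (5), $E(d)\le4\sqrt K\|e\|\le m^{-4}$. Hence $\|r-r'\|\le\sqrt{E(d)}+\|e\|\le2m^{-2}$.

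For (b), consider the first $p\ge1$ indices $n>k$ of a given parity. The corresponding vectors $h_n$ involve only keys with positions between $k$ and $k+2p+1$, each at most twice. By (7), the sum of $|h_n^Tr^k|$ over these indices is at most $\delta(2p+2)/10\le\delta p/2$. The components of $y\in Z_K$ of each parity are nonnegative and nonincreasing. So, summation by parts gives
$$\sum_{n>k}y_n(h_n^Tr^k-\delta)\le-\frac\delta2\sum_{n>k}y_n\qquad\text{for all }y\in Z_K.$$
Thus $z^k$ is a $K$-solution. By (a), the same inequality holds for $r'$ with $\delta/4$ in place of $\delta/2$. Therefore every maximizer of $c(r')^Ty$ over $Z_K$ vanishes for $n>k$. □

### 2.3 Decay along the chain

We now show that, for typical keys, the influence of a subproblem dies out within $O(\ell)$ links. Put
$$L=4^{17}\ell,\qquad\omega=\frac\delta{400L},\qquad\mu_n=u_n^TMu_n,\qquad\bar\mu_n=1-\mu_n .$$

Sort the indices $1,\dots,m$ by increasing $M_{ii}$. Split them in this order into three classes, *low*, *middle* and *high*, each with at least $\lfloor m/3\rfloor$ elements. An even number $k$ is a *checkpoint* if:

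- $i_{k-8},i_{k-6},\dots,i_k$ are high;
- $i_{k-9},i_{k-7},\dots,i_{k+3}$ are low;
- $i_{k+2}$ is middle.

Let $F\ge1$ and $F+L\le K$. The *window* $W=\{F+1,\dots,F+L\}$ is *good* for $(M,a)$ if the following conditions hold.

- **(G1)** $|u_n^Tr^k|\le\delta/100$ whenever $F-1\le k$ and $k+2\le n\le F+L$.
- **(G2)** $|u_j^TMu_n|\le\omega$ for distinct $j,n\in W$.
- **(G3)** For $n\in W$, the projection of $M^{1/2}u_n$ onto the span of $\{M^{1/2}u_j:j<n\}$ has squared norm at most $\omega$. The same holds for $\bar M$.
- **(G4)** There are $J=5\ell$ checkpoints $k_1<\dots<k_J$ whose intervals $\{k_j-9,\dots,k_j+3\}$ are disjoint and contained in $W$.

These conditions involve only the first $F+L$ keys.

**Lemma 2.4** *If $W$ is good and $k=k_J$, then $|u_n^Tr^k|\le\delta/50$ for $n=k,\dots,F+L$.*

*Proof* Put $k_0=F-1$. For $j=1,\dots,J$ define
$$S_j=\sum_{n>k_{j-1}}z_n^{k_j},\qquad D_j=E(z^{k_j}-z^{k_{j-1}})+\frac\delta2S_j .$$
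We will prove that $D_{j+1}\le D_j/2$.

*Local form of the energy.* Fix $j$ and let $d=z^{k_j}-z^{k_{j-1}}$. Call $n$ *new* if $k_{j-1}+2\le n\le k_j+1$. New positions belong to $W$. For new $n$, put
$$\xi_n=u_n^T\xi(d)=u_n^T\xi(z^{k_j}),\qquad\eta_n=u_n^T\eta(d)=u_n^T\eta(z^{k_j}).$$
Summing over new positions, we have $\sum|\xi_n|\le L$, $\sum|\eta_n|\le L$ and $\sum(|\xi_n|+|\eta_n|)\le3S_j$.

Let $\Pi$ be the orthogonal projector onto the span of $\{M^{1/2}u_n:n\le k_{j-1}+1\}$. By (G2) and (G3), the Gram matrix of the vectors $(I-\Pi)M^{1/2}u_n$, with $n$ new, differs from $\operatorname{diag}(\mu_n)$ by at most $2\omega$ in each entry. Moreover,
$$(I-\Pi)M^{1/2}\xi(d)=\sum_{n\text{ new}}\xi_n(I-\Pi)M^{1/2}u_n .$$
It follows that
$$\xi(d)^TM\xi(d)\ge\sum_{n\text{ new}}\mu_n\xi_n^2-2\omega L\sum_{n\text{ new}}|\xi_n|$$
and, for every new $n$,
$$|u_n^TM\xi(d)-\mu_n\xi_n|\le\sqrt\omega\,\|M^{1/2}\xi(d)\|+2\omega L .$$
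The same estimates hold for $\bar M$ and $\eta$. Since $6\omega L\le\delta/2$, we obtain
$$\sum_{n\text{ new}}(\mu_n\xi_n^2+\bar\mu_n\eta_n^2)\le D_j.\tag{8}$$
Next, apply (G1) to $r^{k_{j-1}}$, and use $4\omega L=\delta/100$ and $\sqrt{2\omega D_j}\le\delta/100+D_j/(8L)$. For every new $n$ we get
$$|u_n^Tr^{k_j}+\mu_n\xi_n+\bar\mu_n\eta_n|\le\gamma_j:=\frac{3\delta}{100}+\frac{D_j}{8L}.\tag{9}$$

*Crossing a checkpoint.* Let $1\le j<J$, $k=k_j$ and $k'=k_{j+1}$. Write
$$t=z^k_k,\qquad y=z^k_{k-1},\qquad t'=z^{k'}_{k+2},\qquad y'=z^{k'}_{k+1}.$$
For the vector $z^k$ we have $(\xi_k,\eta_k)=(t,-y)$ and $(\xi_{k+1},\eta_{k+1})=(-t,0)$. Since $i_k$ is high and $i_{k+1}$ is low, $\mu_{k+1}\le\mu_k$. By (9) and (G1),
$$h_{k+1}^Tr^k\le\bar\mu_ky+2\gamma_j+\frac\delta{100},\qquad h_{k+2}^Tr^k\le\mu_{k+1}t+\gamma_j+\frac{2\delta}{100},$$
and $h_n^Tr^k\le3\delta/100$ for $k+3\le n\le k'$. We substitute these bounds in (6) and use $t',y'\le1$. The multiples of $\delta$ are absorbed by the term $-\delta S_{j+1}$, and we obtain
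$$D_{j+1}\le\bar\mu_k\,yy'+\mu_{k+1}\,tt'+\frac{3D_j}{8L}.\tag{10}$$

Apply (8), with index $j$, to the positions $k-9,\dots,k$, all of which are new. At the five even positions, $\mu_n\ge\mu_{k+1}$ and $\xi_n=z_n^k\ge t$. At the five odd positions, $\bar\mu_n\ge\bar\mu_k$ and $\eta_n=z_n^k\ge y$. Thus
$$\mu_{k+1}t^2+\bar\mu_ky^2\le D_j/5 .$$

Now apply (8), with index $j+1$, to the positions $k+2$ and $k+3$. Put $y''=z^{k'}_{k+3}$. By the definition of a checkpoint, $\mu_{k+2}\ge\mu_{k+1}$ and $\bar\mu_{k+2},\bar\mu_{k+3}\ge\bar\mu_k$. Hence
$$D_{j+1}\ge\mu_{k+2}t'^2+\bar\mu_{k+2}(y''-y')^2+\bar\mu_{k+3}y''^2\ge\tfrac12(\mu_{k+1}t'^2+\bar\mu_ky'^2).$$

By the Cauchy-Schwarz inequality, the first two terms on the right-hand side of (10) add up to at most
$$\sqrt{2D_jD_{j+1}/5}\le D_{j+1}/2+D_j/5 .$$
Therefore $D_{j+1}\le\bigl(\frac25+\frac3{4L}\bigr)D_j\le D_j/2$.

*Conclusion.* Since $D_1\le8K+1\le m$, we get $D_J\le2m\,2^{-5\ell}\le(\delta/100)^2$. By (5), $\|r^{k_J}-r^{k_{J-1}}\|\le\delta/100$. The result follows from (G1) applied to $r^{k_{J-1}}$. □

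### 2.4 Answering subproblems with few keys

Let the keys be independent and uniformly distributed in $\{1,\dots,m\}$. By (3), they are distinct with probability at least $1-\ell^{-6}$.

We describe a simulator that answers subproblems while uncovering the keys in order. It maintains the number $F$ of uncovered keys and a set $A_n$ of possible values for each key with $n>F$. Initially $F=1$ and $A_n=\{1,\dots,m\}$. The simulator aborts if two uncovered keys coincide. Put $\tau=\delta/(100\ell)$.

**Algorithm 2.1**

The input is a list of at most $P$ pairs $(M,a)$, determined by the information obtained so far.

**Step 1** Declare *large* each pair with $\|r^{F-1}\|>100\ell$ and remove it from the list. If the list is empty, return.

**Step 2** If $F+L>K$, abort. Otherwise, uncover the next $L$ keys, test whether this window is good for all the pairs in the list, and set $F\leftarrow F+L$. If the test fails, go to Step 1. If it holds, assign to each pair the level $k$ given by Lemma 2.4.

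**Step 3** For $n>F$, let $C_n$ be the set of indices $i$ such that $|e_i^Tr^k|>\tau(n-F)$ for some pair in the list, where $k$ is the level of that pair. Set $A_n\leftarrow A_n\setminus C_n$.

- If $i_n\notin C_n$ for all $n>F$, declare the assigned levels *certified* and return.
- Otherwise, let $n$ be the largest position with $i_n\in C_n$. Uncover the keys up to $i_n$, set $F\leftarrow n$, and go to Step 1.

A declaration "large" is *correct* if $\|r^K\|>1$. A declaration "certified" is *correct* if (7) holds. A *pass* is one execution of Steps 1–3, possibly interrupted.

Step 3 imposes a separate condition on each key that remains covered. Consequently, given all the information obtained by the simulator, the covered keys are independent and uniformly distributed in the sets $A_n$. This is the reason for not testing (7) directly.

**Lemma 2.5** *We always have $|A_n|\ge0.99m$. Given the information available at the beginning of a pass:*

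*(a) the pass returns or aborts with probability at least $1/2$, and it uncovers at most $L+1$ keys in expectation;*

*(b) the probability that all the keys are distinct and the pass makes an incorrect declaration is $O(PKm^{-5})$.*

*Proof* Consider a pair that remains in the list after Step 1. As long as the keys involved are distinct, (5) and (6) give
$$\|r^k-r^{F-1}\|^2\le3\sqrt{L+2}\,\|r^{F-1}\|\qquad\text{for }F-1\le k\le F+L-1 .$$
Since $m$ is large, $\|r^k\|\le R:=200\ell$ for these $k$. Therefore, in Step 3,
$$|C_n|\le\frac{PR^2}{\tau^2(n-F)^2},\qquad\text{where}\qquad\frac{PR^2}{\tau^2m}=O(\ell^{-2})\tag{11}$$
by (3). Different executions of Step 3 have different values of $F$. Summing (11) over them proves that $|A_n|\ge0.99m$. In particular, a covered key takes any given value with probability at most $2/m$.

*Proof of (a).* We bound, for one pair, the probability that the uncovered keys are distinct and one of (G1)–(G4) fails.

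- The vector $r^k$ is determined by the first $k+1$ keys, and it has at most $10^4R^2/\delta^2$ components with modulus larger than $\delta/100$. So (G1) fails with probability $O(L^2R^2K^2/m)$.
- A row of $M$ has at most $\omega^{-2}$ entries with modulus larger than $\omega$. So (G2) fails with probability $O(L^4K^2/m)$.
- If $\Pi$ is an orthogonal projector of rank at most $K$, then $\sum_i\|\Pi M^{1/2}e_i\|^2\le K$, and likewise for $\bar M$. So (G3) fails with probability $O(L^2K^2/m)$.
- The window contains at least $L/15$ disjoint intervals $\{k-9,\dots,k+3\}$ with $k$ even. These values of $k$ are checkpoints independently, each with probability at least $4^{-13}$. The expected number of such checkpoints is at least $17\ell$. By Chernoff's inequality, (G4) fails with probability at most $m^{-4}$.

Summing over the $P$ pairs and using (3), the total probability is $O(\ell^{-2})$.

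By (11), the probability that some $i_n$ belongs to $C_n$ in Step 3 is also $O(\ell^{-2})$. The expected number of keys uncovered in that step is at most
$$\sum_{n>F}(n-F)\frac{2|C_n|}m=O(\ell^{-2}\log K)\le1 .$$
This proves (a).

*Proof of (b).* We use the following standard fact. If $Y$ is a sum of independent random variables with values in $[0,1]$ and $\mathbb EY\le1$, then $\mathbb Ee^Y\le e^{e-1}<6$. Hence $\Pr(Y>5\ell)\le6m^{-5}$. Note also that, for a fixed vector $r$ and a covered key, $\mathbb E|u_n^Tr|\le2\|r\|/\sqrt m$.

Suppose that a pair is declared large, and put $r=r^{F-1}$. Apply the fact to $Y=\sum_{n>F}|u_n^Tr|/\|r\|$, whose mean is at most $2K/\sqrt m\le1$. If $Y\le5\ell$ and the keys are distinct, (5) and (6) give
$$\|r^K-r\|^2\le3(5\ell+2)\|r\|\le\|r\|^2/4 .$$
So $\|r^K\|\ge50\ell>1$, and the declaration is correct.

Suppose now that $k$ is declared certified. For $F<j\le K$, apply the fact to
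$$Y_j=\sum_{n=F+1}^j\frac{|u_n^Tr^k|}{\tau(j-F)} .$$
Given the outcome of Step 3, the terms are independent and lie in $[0,1]$. The mean of $Y_j$ is at most $2R/(\tau\sqrt m)\le1$. If $Y_j\le5\ell$, then $\sum_{n=F+1}^j|u_n^Tr^k|\le\delta(j-F)/20$. The terms of (7) with $k\le n\le F$ are at most $\delta/50$ by Lemma 2.4. A union bound over $j$ and over the pairs proves (b). □

It remains to handle the multiplier of the constraint $f(x)\le1/8$. We locate it by bisection, so that each pair given to Algorithm 2.1 depends only on information already obtained.

**Lemma 2.6** *A round of at most $P$ subproblems can be simulated with at most $13\ell$ calls to Algorithm 2.1. If the keys are distinct, no call aborts and all the declarations are correct, then each simulated answer is the true solution of its subproblem and satisfies $\Phi>1/(32K)$.*

*Proof* We describe the procedure for one quadratic $q$. The $P$ procedures run side by side and share their calls.

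Let $x_\nu$ minimize $q+\nu f$. The function $f(x_\nu)$ is continuous and nonincreasing for $\nu\ge0$. By Slater's condition, there is a smallest $\nu^*\ge0$ with $f(x_{\nu^*})\le1/8$, and $x_{\nu^*}$ solves the subproblem. Moreover, $\nu^*=0$ or $f(x_{\nu^*})=1/8$. By Lemma 2.2(a), $\|r^K\|\le1/2$ at $\nu^*$. Hence $\|a(\nu^*)\|\le1/2+2\sqrt K\le m$.

Let $\nu_0$ be the smallest $\nu\ge0$ with $\|a(\nu)\|\le m$, so that $\nu_0\le\nu^*$. In an eigenbasis of $B$, the entries of $M(\nu)$ and $a(\nu)$ tend monotonically to zero. Their total variation on $[\nu_0,\infty)$ is at most $m+m^{3/2}\le m^2$. Thus there is a grid
$$\nu_0<\dots<\nu_G<\nu_{G+1}=\infty,\qquad G\le m^8,$$
such that $\|M(\nu)-M(\nu_j)\|+\|a(\nu)-a(\nu_j)\|\le m^{-6}$ for all finite $\nu\in[\nu_j,\nu_{j+1}]$. The grid depends only on $q$ and $u_1$.

One call decides whether $f(x_{\nu_j})>1/8$. If the pair is large, this inequality holds by Lemma 2.2(a). If a level $k$ is certified, then $z^k$ is a $K$-solution by Lemma 2.3, and Lemma 2.2(a) gives $f(x_{\nu_j})$ in terms of uncovered keys. By bisection, we find the largest $j$ such that $j=0$ or $f(x_{\nu_j})>1/8$. Then $\nu^*\in[\nu_j,\nu_{j+1}]$.

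We make one more call at $\nu_j$, for a total of at most $13\ell$ calls. By Lemma 2.3(a), $\|r^K\|<1$ at $\nu_j$, so this pair cannot correctly be declared large. (The simulator aborts if it is.) Hence a level $k\le F-3$ is certified. The simulated answer is defined as the minimizer of $q$ subject to $f_k(x)\le1/8$. It depends only on uncovered keys.

Let $z$ be a $K$-solution at $\nu^*$. By Lemma 2.3(b), $z\in Z_k$, so $z$ is also a $k$-solution. By Lemma 2.2(a), $x_{\nu^*}$ minimizes $q+\nu^*f_k$ and $f_k(x_{\nu^*})=f(x_{\nu^*})$. Therefore $x_{\nu^*}$ is the simulated answer. Since $z_K=0$, Lemma 2.1 gives $\Phi(x_{\nu^*})>1/(32K)$. □

We can now prove the main result. In its statement, $m$ is no longer assumed to be large.

**Theorem 2.1** *There is an absolute constant $c>0$ with the following property. Let $m,P\ge1$ be integers and $\kappa\in(0,1/2]$. Suppose that*
$$N=\min\{1/\kappa,\sqrt{m/P}\}\ge2\qquad\text{and}\qquad0<\varepsilon\le1/N .$$
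*Consider a randomized method that solves at most $P$ subproblems (1) per round and succeeds with probability at least $1/2$ on every instance in $\mathbb R^m$ that satisfies A1 and A2. Then its worst-case number of rounds is at least*
$$\left\lfloor\frac{cN}{\log^5(PN)}\right\rfloor .$$

*Proof* First let $m$ be large and let $K$ satisfy (3). Put $T=\lfloor c_1K/\ell^2\rfloor$, where $c_1$ is a small absolute constant, and suppose that $T\ge1$. Consider a method that uses at most $T-1$ rounds. Add a round in which its output is projected onto $X$. If the method succeeds with tolerance $\varepsilon\le1/(32K)$, the last answer equals the output and has $\Phi\le1/(32K)$.

Fix the random numbers of the method and run it against the simulator. (On inconsistent answers, its behavior may be defined arbitrarily.) There are at most $13\ell T$ calls to Algorithm 2.1. By Lemma 2.5(a), the expected number of passes is at most $26\ell T$. So the expected final value of $F$ is at most $1+26\ell T(L+1)$.

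Choose $c_1$ so small that this number is at most $K/20$ and $L\le K/2$. By Markov's inequality, the probability of aborting because $F+L>K$ is at most $1/10$. The probability of a repeated key is at most $\ell^{-6}$. By Lemma 2.5(b), the probability of distinct keys together with an incorrect declaration is $O(PK^2m^{-5})=O(m^{-4})$.

Outside these three events, Lemma 2.6 and induction on the rounds show that the simulated run is the true run, and that all its answers have $\Phi>1/(32K)$. Average over the random numbers and condition on the keys being distinct. The probability of success is then smaller than $1/2$. Hence it is smaller than $1/2$ on some fixed instance.

For general parameters, we may assume that $cN\ge\log^5(PN)$. If $c$ is small, this forces $N$ to be large. Apply the preceding argument in dimension $m'=\lfloor PN^2\rfloor\le m$, with $\ell=\lceil\log m'\rceil$ and with $K$ the largest even integer allowed by (3). Then $K$ is of order $N/\log^3(PN)$ and $K\le N/64$. Thus $\kappa\le1/(64K)$ and $\varepsilon\le1/(32K)$, and $T\ge\lfloor cN/\log^5(PN)\rfloor$ if $c$ is small enough.

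Finally, replace $X$ by $X\times\{0\}\subset\mathbb R^m$. This preserves A1 and A2, and each subproblem in $\mathbb R^m$ reduces to one subproblem in $\mathbb R^{m'}$. □

**Corollary 2.1** *Let $P=1$, $N=\min\{1/\kappa,\sqrt m\}\ge2$ and $0<\varepsilon\le1/N$. Under A1 and A2, the smallest worst-case number of subproblems, for deterministic methods or for randomized methods with success probability $1/2$, lies between*
$$\left\lfloor\frac{cN}{\log^5N}\right\rfloor\qquad\text{and}\qquad O\left(N\log\frac m{\kappa\varepsilon}\right).$$

*Proof* Combine Proposition 2.1 and Theorem 2.1. □

## 3 Final remarks

For convex affordable sets and linear hard inequalities, the results above determine the worst-case value of the freedom of choosing the quadratic models. When $\kappa\ge m^{-1/2}$, quasi-Newton updates, preconditioning and random probing cannot improve on accelerated projected gradients by more than logarithmic factors. When $\kappa<m^{-1/2}$, they cannot improve on short-step path following by more than logarithmic factors. In this model, the factor $\sqrt m$ of interior-point methods belongs to the problem and is not a consequence of following a central path.

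Several questions remain open in our analysis. The hard sets are not affine, so Theorem 2.1 is not a lower bound for linear programming with a least-squares oracle. The theorem covers strictly convex models, whereas [4] also allows indefinite ones. It does not show that a factor $|\log\varepsilon|$ must multiply $N$ at very high accuracies. We do not know whether the term $\sqrt{m/P}$ is sharp for large $P$. We have made no attempt to optimize the power of the logarithm or the constant $c$, which is extremely small.
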